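# Tight Worst-Case Bounds for RCW Approximations and Dynamically Instantiated LRU Caches under Stationary Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache that is rented for part of each day must be sized in advance, and it starts empty. Carlsson and Eager address both issues by approximating LRU with a request count window (RCW) cache under the independent reference model (IRM), which they expect to be conservative. We determine how far this approach extends to arbitrary stationary request sequences.

For *Cache on 1st request*, we find the exact range of LRU hit rates compatible with a given RCW hit-rate curve. The capacity needed for hit rate $u$ is at most $1/(1-u)$ times the RCW estimate. Averaged over $u$, the ratio of estimated to needed capacity is at most $1+\frac14\ln N$, where $N$ is the mean number of objects. Both constants are sharp. For *Cache on 2nd request* there is no constant-factor guarantee: on a workload whose RCW metrics asymptotically match those of Zipf IRM traffic with exponent 1, every online fixed-capacity policy needs at least order $\ln N$ times the estimate.

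Finally, let $H$ be a concave always-on LRU hit-rate curve on a finite catalog, as every IRM curve is. Over workloads with this curve, the least expected number of hits in $R$ requests for an initially empty LRU cache of capacity $C$ is exactly $\max_{c\le C}(R-c)H(c)$. For an IRM curve, this is at least half of the IRM value and can approach half.

## 1 Introduction

When demand follows a daily cycle, it can be cheaper to rent a cache for the busy hours than to keep it running. Carlsson and Eager [1] model this choice and optimize both the capacity and the rental interval. Their tool is the RCW cache, which evicts an object after $L$ consecutive requests for other objects. They analyze it exactly under the IRM, and their simulations show that it closely tracks an LRU cache whose capacity equals its mean occupancy.

Two features of that work invite use outside the IRM. A window measured in requests is unaffected by changes in request volume. The authors also argue informally that temporal locality and changing popularities should only favor dynamic instantiation, because old cache contents are then worth less. We ask what can actually be guaranteed when independence is dropped.

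First, we fix the RCW hit-rate curve and let the workload vary. Second, we fix the RCW metrics of the selective *Cache on $k$th request* policies as well. Third, we fix the always-on LRU hit-rate curve, so that the permanent LRU baseline costs the same for every target, and ask how badly a cold cache can perform. Over stationary workloads, we find that:

- With *Cache on 1st request*, the RCW curve confines the LRU hit rate at each capacity to an explicit interval, and every point of the interval occurs (Theorem 1). This gives sharp limits on the capacity error in both directions (Theorem 2).
- With selective insertion, RCW metrics can promise gains that no online fixed-capacity cache achieves (Theorem 3). For Zipf popularities with $\alpha=1$, the shortfall in capacity is a factor of order $\ln N$.
- A cold start costs an LRU cache at most $C\,H(C)$ expected hits. For concave $H$, we find the exact worst case for every capacity and interval length (Theorem 4). Compared at equal always-on LRU curves, the IRM is not conservative. It can overstate the number of hits by a factor approaching two, and by no more.

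These results do not contradict the IRM analysis in [1]. The extremal workloads are synthetic, and in general they do not preserve object popularities.

**Roadmap:** Section 2 gives the model. Section 3 treats always-on caches and Section 4 treats cold starts. Section 5 derives the resulting optimization model, and Section 6 specializes to Zipf popularities. Section 7 discusses related work and Section 8 concludes.

## 2 System Description and Metrics

**Workload Assumptions:** A *workload* is a stationary sequence $(X_t)_{t\in\mathbb Z}$ of objects from a countable set, where the number of objects that appear has finite mean $N$. The index $t$ counts requests. As in [1], the sequence is independent of the time-varying request volume. The IRM is the case of independent requests with positive probabilities $p_1,\dots,p_N$.

The *reuse time* $\tau_t$ is the smallest $r\ge1$ with $X_{t-r}=X_t$. It is finite almost surely, by recurrence. The *stack distance* $d_t$ is the number of distinct objects among $X_{t-\tau_t},\dots,X_{t-1}$, so $d_t\le\tau_t$. We omit the index for a generic request.

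Our examples use three building blocks.

- An *$n$-cycle* requests $n$ objects in a fixed cyclic order, with a uniformly random phase. It has $\tau=d=n$.
- A *mixture* chooses one of several workloads at random. It models traffic that moves slowly between phases. An individual component may use more than $N$ objects.
- A *stack-driven* workload [2] is specified by a stationary sequence of distances in $\{1,\dots,n\}$ and an independent, uniformly random stack of $n$ objects at time 0. Distance $j$ requests the object in position $j$ and moves it to the top. Each move is invertible and preserves uniformity, so this defines a stationary workload with the given stack distances.

A *flip of size $j$* is the run of distances $1,2,\dots,j$. It requests the top $j$ objects once each, in their order at the start of the flip. A request at distance $j$ leaves all positions below $j$ unchanged.

**Cache Policies:** RCW and LRU caches insert on every miss unless we say otherwise. With *Cache on $k$th request*, an uncached object is inserted after a run of $k$ requests for it, successive ones being at most $W$ requests apart. A *demand* policy inserts an object only when it is requested. An *online* policy does not see future requests.

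**Metrics and Cost Assumptions:** The always-on hit rates of RCW and LRU caches are
$$G(L)=\Pr[\tau\le L],\qquad H(C)=\Pr[d\le C].$$
The $r$th request in a window is the first one there for its object exactly when $\tau\ge r$. The mean RCW occupancy is therefore [3]
$$A(L)=E[\min(\tau,L)],\qquad\text{and so}\qquad E[\tau]=N. \tag{1}$$
In an initially empty LRU cache, the $r$th request is a hit exactly when $\tau<r$ and $d\le C$. The expected number of hits in $R$ requests is thus
$$B(C,R)=E[(R-\tau)^+;\,d\le C], \tag{2}$$
where $E[Y;\mathcal E]$ means $E[Y\mathbf 1_{\mathcal E}]$. No initially empty demand cache obtains more than $E[(R-\tau)^+]$ expected hits.

Following [1], a cache allocated from $t_a$ to $t_d$ costs $(t_d-t_a)(C+b)$. It must serve, in expectation, a fraction $H_{\min}>0$ of the $\Lambda$ requests in the whole period. We treat the number $R$ of requests in the interval as a known integer.

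**Table 1: Further notation**

| Notation | Definition |
|---|---|
| $h(c)$ | $H(c)-H(c-1)$ |
| $Q(u)$ | Smallest $L$ with $G(L)\ge u$, for $0<u<1$ |
| $S(u)$ | $\int_0^u Q(v)\,dv$ |
| $G^*(C)$ | Largest $u\in[0,1]$ with $S(u)\le Cu$ |

## 3 RCW Cache Analysis

Section 3.1 bounds the LRU hit rate in terms of $G$, and Section 3.2 attains the bounds. Section 3.3 translates them into capacities, and Section 3.4 considers selective insertion. Readers interested only in the outcomes will find Theorems 1–3 at the ends of the derivations.

### 3.1 Bounds for Cache on 1st Request

Consider an always-on LRU cache of capacity $C$. Let $\ell_s$ be the smallest $r\ge1$ such that request $s+r$ either is for $X_s$ or evicts $X_s$. Just before request 0, the cached objects correspond one-to-one to the indices $s<0$ with $s+\ell_s\ge0$. Hence
$$E[\ell]=\sum_{r\ge1}\Pr[\ell_{-r}\ge r]\le C.$$
The stay that begins at $s$ has length $r$ and ends in a hit exactly when $\tau_{s+r}=r$ and $d_{s+r}\le C$. With the remaining probability $1-H(C)$ it ends in an eviction, which takes at least $C$ requests. Therefore $C\ge E[\tau;d\le C]+C(1-H(C))$, that is,
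$$E[\tau;\,d\le C]\le C\,H(C). \tag{3}$$

Among events of probability $u$, the smallest possible value of $E[\tau;\cdot]$ is at least $S(u)$, which corresponds to taking the shortest reuse times. Thus (3) gives $S(H(C))\le C\,H(C)$. Together with $d\le\tau$, this yields
$$G(C)\le H(C)\le G^*(C). \tag{4}$$
Since $(R-\tau)^+$ is nonnegative and nonincreasing in $\tau$, the same comparison in (2) yields
$$\int_0^{G(C)}(R-Q(v))^+dv\;\le\; B(C,R)\;\le\;\int_0^{G^*(C)}(R-Q(v))^+dv. \tag{5}$$

### 3.2 Matching Workloads

**Lower end:** Mix the $n$-cycles with weights $G(n)-G(n-1)$. The RCW curve is $G$ and $d=\tau$, so both lower bounds are attained.

**Two reuse times:** For integers $1\le a<C<z$, we build a workload on exactly $C$ objects whose only reuse times are $a$ and $z$. It is a juggling pattern in the sense of [4].

Set $\theta_t=z$ if $t\bmod(z-a)\in\{0,\dots,C-a-1\}$, and $\theta_t=a$ otherwise. Because $z\equiv a\pmod{z-a}$, the map $t\mapsto t-\theta_t$ translates each residue class $r$ onto the class $r-a$. It is therefore a bijection of $\mathbb Z$. Assign one object to each orbit, and request that object at the indices in its orbit. Then $\tau_t=\theta_t$.

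Every orbit meets every window of length $z$, so there are finitely many orbits. A shift by $z-a$ permutes them, so the request sequence is periodic. With a uniformly random phase,
$$\Pr[\tau=a]=\frac{z-C}{z-a},\qquad \Pr[\tau=z]=\frac{C-a}{z-a}.$$
The mean reuse time is $C$. By (1) there are exactly $C$ objects, and so every request is an LRU hit. For example, $(a,C,z)=(1,2,4)$ gives $xxxyyyxxxyyy\ldots$

**Upper end:** Let $\mu$ be the lowest $G^*(C)$ of the probability mass of $G$. Since $G^*(C)\ge G(C)$, it includes all the mass on $\{1,\dots,C\}$. Define
$$M_-=\sum_{a<C}(C-a)\mu(a),\qquad M_+=\sum_{z>C}(z-C)\mu(z).$$
The definition of $G^*$ gives $M_+\le M_-$. If $M_+=0$, the two ends of (4) coincide.

Otherwise, give the pattern for $(a,C,z)$ the weight $\mu(a)\mu(z)(z-a)/M_-$. Together these patterns use mass $\mu(z)$ at each $z>C$, and mass $\mu(a)M_+/M_-\le\mu(a)$ at each $a<C$. Supply all the remaining mass of $G$ by cycles.

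The resulting mixture has RCW curve $G$. Its hits are the requests in the patterns and in cycles of length at most $C$, and their reuse times have exactly the measure $\mu$. Both upper bounds are therefore attained. Mixing the two extremal workloads gives all intermediate values. We have proved the following.

**Theorem 1.** *Let $G$ be any distribution function on the positive integers with finite mean, and fix $C$ and $R$. Over workloads with RCW curve $G$, the values of $H(C)$ form exactly the interval (4), and the values of $B(C,R)$ form exactly the interval (5).*

### 3.3 Capacity Estimates

For a target hit rate $u\in(0,1)$, let $C_{\rm LRU}(u)$ be the smallest $C$ with $H(C)\ge u$. The RCW estimate of this capacity is
$$C_{\rm RCW}(u)=A(Q(u))=S(u)+(1-u)Q(u).$$
Put $m(u)=S(u)/u$. This function is nondecreasing and lies in $[1,N]$. By (4),
$$m(u)\le C_{\rm LRU}(u)\le Q(u). \tag{6}$$
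The right-hand inequality gives
$$C_{\rm LRU}(u)\le \frac{C_{\rm RCW}(u)}{1-u}. \tag{7}$$
Since $Q=m+um'$ almost everywhere, the left-hand inequality gives
$$\frac{C_{\rm RCW}(u)}{C_{\rm LRU}(u)}\le u+(1-u)\frac{Q(u)}{m(u)}=1+u(1-u)(\ln m)'(u).$$
Using $u(1-u)\le\frac14$ and integrating, we obtain
$$\int_0^1\frac{C_{\rm RCW}(u)}{C_{\rm LRU}(u)}\,du\le1+\frac{\ln N}{4}. \tag{8}$$

**Sharpness of (7):** Mix a 1-cycle of weight $u-\varepsilon$ with an $n$-cycle. Then $C_{\rm LRU}(u)=n$ and $C_{\rm RCW}(u)=u-\varepsilon+(1-u+\varepsilon)n$. Let $n\to\infty$ and $\varepsilon\to0$.

**Sharpness of (8):** Fix $J\ge2$ and put $w=J^2$. Drive a stack of $2^J$ objects in rounds. Round $s$ consists of $w$ requests at distance 1, followed by a flip of size $2^j$, where $j\le J$ is largest with $2^j\mid s$. One period of $2^J$ rounds has $2^J(w+J/2+1)$ requests. Give this workload a random phase, and mix it in equal parts with a $w2^J$-cycle. Then $\ln N\sim J\ln2$.

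Let $2^{j-1}<c\le2^j$ with $1\le j\le J$. Distance $c$ occurs once in every $2^j$ rounds, so
$$h(c)=\frac{2^{-j}}{2w+J+2}.$$
Position $c$ is untouched between successive flips of size at least $2^j$, so a request at distance $c$ has $\tau\ge w2^j$. It follows that every request in the mixture with $d>2^{j-1}$ has $\tau\ge w2^j$.

For $u\in(H(c-1),H(c)]$ we therefore have $Q(u)\ge w2^j$, $u\le\frac12$ and $C_{\rm LRU}(u)=c$. In particular, $C_{\rm RCW}(u)\ge w2^{j-1}$. The integral in (8) is then at least
$$\frac{w}{2(2w+J+2)}\sum_{c=2}^{2^J}\frac1c=\Big(\frac14-o(1)\Big)\ln N.$$

**Theorem 2.** *With Cache on 1st request, every workload satisfies (7) and (8). Neither the factor $1/(1-u)$ nor the coefficient $1/4$ can be reduced.*

### 3.4 Cache on kth Request

An object's status in an RCW cache depends only on the positions of its own requests. Under the IRM, the hit rate, insertion rate and mean occupancy therefore each have the form $\sum_i\varphi(p_i)$, where $\varphi$ depends only on the metric and on $(k,W,L)$. For $W=L$, write $q(p)=1-(1-p)^L$. It is shown in [1] that the hit rate and mean occupancy are
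$$G_k=\sum_i p_i\,q(p_i)^k,\qquad A_k=\sum_i q(p_i)^k. \tag{9}$$

**Construction:** Let $U(p)$ be the mixture that, with probability $p_i$, makes independent uniform requests to $n_i=\lceil1/p_i\rceil$ objects. Its RCW metrics are $\sum_i p_in_i\varphi(1/n_i)$. If every $1/p_i$ is an integer, these equal the IRM metrics.

In general, $p_i/(1+p_i)\le1/n_i\le p_i$ and $1\le p_in_i\le1+p_i$. With $\tilde q=q(p/(1+p))=1-(1+p)^{-L}$, we have
$$\frac{q(p)-\tilde q}{\tilde q}=\frac{1-(1-p^2)^L}{(1+p)^L-1}\le\frac{Lp^2}{Lp+\binom L2p^2}\le\frac2{L+1}.$$
For $W=L$, the hit rate $G_k'$ and mean occupancy $A_k'$ under $U(p)$ therefore satisfy
$$\Big(1-\frac{2k}{L+1}\Big)G_k\le G_k'\le G_k,\qquad \Big(1-\frac{2k}{L+1}\Big)A_k\le A_k'\le A_k+1. \tag{10}$$

**Fixed-capacity caches:** Within component $i$, the next request is uniform and independent of the past. Any online cache of capacity $C$ thus has hit rate on $U(p)$ at most
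$$\Psi(C)=\sum_i p_i\min(1,Cp_i). \tag{11}$$
No example can be much worse. On any workload with the same curve $G$ as the IRM, (4) shows that LRU achieves at least $\sum_ip_i(1-(1-p_i)^C)\ge(1-1/e)\Psi(C)$.

**Theorem 3.** *For every popularity distribution $p$, no online policy of capacity $C$ has hit rate above $\Psi(C)$ on $U(p)$. The RCW metrics of $U(p)$ satisfy (10) when $W=L$. If every $1/p_i$ is an integer, they equal the IRM metrics for all $k$, $W$ and $L$. Conversely, LRU achieves at least $(1-1/e)\Psi(C)$ on every workload with the IRM curve $G$.*

We can also limit how much capacity selective insertion may appear to save. Suppose a demand policy in steady state has hit rate $u$. Each hit occupies a slot throughout its reuse time, so the counting in Section 3.1 shows that the mean occupancy is at least $S(u)$. By (6), plain LRU needs at most $Q(u)/S(u)$ times this occupancy. For any $u_0\in(0,1)$,
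$$\int_{u_0}^1\frac{Q(u)}{S(u)}\,du=\ln\frac{N}{S(u_0)}\le\ln\frac N{u_0}. \tag{12}$$
Section 6.1 shows that $U(p)$ reaches this order of magnitude with $k=2$.

## 4 Dynamic Instantiation Analysis

We now fix the always-on LRU curve $H$. Section 4.1 bounds the hits of a cold cache. Section 4.2 attains the lower bound when $H$ is concave, and ends with Theorem 4. Concavity covers the IRM, under which the LRU miss rate is convex in the capacity [5].

### 4.1 Bounds

For any $c\le C$, equations (2) and (3) give
$$B(C,R)\ge E[R-\tau;\,d\le c]\ge(R-c)H(c).$$
In the other direction, $\tau\ge d$ gives $B(C,R)\le E[(R-d)^+;d\le C]$. Writing $H_C(j)=H(\min(j,C))$, we obtain
$$\max_{0\le c\le C}(R-c)H(c)\;\le\;B(C,R)\;\le\;\sum_{j=1}^{R-1}H_C(j). \tag{13}$$
The mixture of $j$-cycles with weights $h(j)$ attains the upper bound.

If $H$ is concave, so is $H_C$. Pair the terms $j$ and $R-j$ of the sum. By concavity, the sum is at most $(2r-1)H_C(r)$ when $R=2r$, and at most $r(H_C(r)+H_C(r+1))$ when $R=2r+1$. Each product $(R-j)H_C(j)$ is at most the left side of (13). The two ends of (13) therefore differ by a factor of at most two.

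### 4.2 Matching Workload

Assume that $H$ is concave on the nonnegative integers, with $H(0)=0$ and $H(n)=1$ for some $n$. The case $R=1$ is trivial, so let $R\ge2$ and let $c$ attain the maximum in (13). Since $H(1)>0$, we have $1\le c<R$.

We seek a workload in which requests with $d\le c$ have $\tau\le R$ and mean reuse time $c$, while requests with $c<d\le C$ have $\tau\ge R$.

**Parameters:** Comparing $c$ with $c-1$, and with $c+1$ when $c<C$, gives
$$H(c)\le(R-c+1)h(c),\qquad H(c)\ge(R-c-1)h(c+1)\quad\text{if }c<C. \tag{14}$$
In particular, $h(c)>0$. Define
$$x=\begin{cases}\max\{H(c)/h(c),\;R-c-1\}&\text{if }c<C,\\ H(c)/h(c)&\text{if }c=C,\end{cases}\qquad f=\frac{H(c)}x.$$
Concavity gives $H(c)\ge c\,h(c)$ and $h(c+1)\le h(c)$. With (14), this implies
$$c\le x\le R-c+1,\qquad h(c+1)\le f\le h(c).$$

**Blocks:** Drive a stack of $n$ objects by independent, identically distributed blocks, taken in their stationary renewal version. Each block has two parts.

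1. It begins with $g$ filler requests, where $g\in\{\lfloor x\rfloor-c,\lceil x\rceil-c\}$ has mean $x-c$. Each filler request independently has distance $j\in\{1,\dots,c\}$ with probability $(h(j)-f)/(f(x-c))$.
2. It ends with a flip of random size $K\ge c$, where $\Pr[K\ge j]=h(j)/f$ for $j>c$.

These distributions are valid because $h$ is nonincreasing, $h(c+1)\le f\le h(c)$, and $\sum_{j\le c}(h(j)-f)=f(x-c)$. If $x=c$, there is no filler and $h(j)=f$ for all $j\le c$.

In all cases, a block contains on average $h(j)/f$ requests at distance $j$, for every $j$. The workload therefore has LRU curve $H$.

**Reuse times:** Number the requests of a block from 1. The preceding flip ended with $c$ requests for distinct objects. The object that starts in position $j\le c$ was therefore last requested at index $1-j$.

The requests with $d\le c$ are those at indices $1,\dots,g+c$, and they involve only these $c$ objects. Each of them has
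$$\tau\le g+2c-1\le\lceil x\rceil+c-1\le R.$$
The last $c$ of them request each of the $c$ objects once. Their reuse times telescope for each object, so the total over all $g+c$ requests is
$$\sum_{j=1}^c(g+j)-\sum_{j=1}^c(1-j)=c(g+c). \tag{15}$$
Thus $E[\tau;d\le c]=c\,H(c)$.

A request at distance $j>c$ occurs at index $g+j$. Its object was in position $j$ when the block began, so it was last requested no later than index $1-j$. If $c<C$, then
$$\tau\ge g+2j-1\ge\lfloor x\rfloor+c+1\ge R,$$
and the request contributes nothing to (2). If $c=C$, it is excluded from (2) anyway. Hence
$$B(C,R)=E[R-\tau;\,d\le c]=(R-c)H(c).$$
Mixing with the cycle workload gives the intermediate values.

**Theorem 4.** *Every workload satisfies (13). If $H$ is a concave hit-rate curve that reaches 1 at a finite capacity, then for each $C$ and $R$ the values of $B(C,R)$ over workloads with LRU curve $H$ form exactly the interval (13). Its upper end is at most twice its lower end.*

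The extremal workload above depends on $C$ and $R$. For long intervals, a single workload suffices. By (2), the total number of hits lost to a cold start is
$$P(C)=\lim_{R\to\infty}\big(R\,H(C)-B(C,R)\big)=E[\tau;\,d\le C]\le C\,H(C). \tag{16}$$
For concave $H$, take independent flips with $\Pr[K\ge j]=h(j)/h(1)$. Given any $C$ with $h(C)>0$, regard the flips of size less than $C$ as filler. Then (15) applies with $c=C$, so this workload has $P(C)=C\,H(C)$ for all such $C$ at once.

## 5 Optimization Model for Dynamic Instantiation

Suppose an operator knows only that the workload has LRU curve $H$, with $H$ as in Theorem 4, and must guarantee the target.

**Cost with LRU:** By Theorem 4, a plan $(C,t_a,t_d)$ succeeds on every such workload exactly when some $c\le C$ has $(R-c)H(c)\ge H_{\min}\Lambda$. Capacity $c$ then also succeeds and costs no more. The least cost of a guarantee is therefore exactly the value of
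$$\text{minimize }(t_d-t_a)(C+b)\quad\text{subject to}\quad(R-C)\,H(C)\ge H_{\min}\Lambda. \tag{17}$$
In words, the operator should budget as if the first $C$ requests all miss and the rest see the always-on hit rate. This rule is safe even if $H$ is not concave.

**Interval length with any policy:** Apply Theorem 4 at a capacity where $H=1$. Then (2) equals $E[(R-\tau)^+]$, which bounds every initially empty demand cache. The target can thus be guaranteed by some demand policy if and only if
$$R\ge\min_{c\ge1}\Big(c+\frac{H_{\min}\Lambda}{H(c)}\Big). \tag{18}$$
Plain LRU achieves this threshold. Selective insertion, transferred request counters and knowledge of future requests cannot lower it.

**Example:** Take 100,000 equally popular objects, $\Lambda=20{,}000$ and $H_{\min}=0.053$, so that 1,060 hits are needed. With the triangular daily rate used in [1], the middle half of the day has 15,000 requests. Under the IRM, a cache of capacity 15,000 allocated for that half obtains
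$$15{,}000-100{,}000\big(1-(1-10^{-5})^{15{,}000}\big)>1{,}070$$
expected hits. For large $b$, this nearly halves the cost of a permanent cache.

Now sweep through the same objects alternately forwards and backwards. The popularities and the curve $H(c)=c/N$ are unchanged, but $\tau=2d-1$. An initially empty demand cache then obtains at most $\Lambda^2/(4N)=1{,}000$ expected hits, even if it is allocated all day.

## 6 Results for Zipf Popularity Distributions

Let $p_i=i^{-\alpha}/\Omega$, where $\Omega$ is the normalization constant, and let $N\to\infty$. The sums below are evaluated by replacing $(1-p)^L$ with $e^{-pL}$, which introduces an error of at most $Lp^2e^{-pL}$, and comparing with integrals. They agree with the leading terms of the approximations in [1].

To pass from RCW to LRU under the IRM, we use a standard concentration argument. Let $D_L$ count the distinct objects in the last $L$ requests. McDiarmid's inequality [6] gives
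$$\Pr[|D_L-A(L)|\ge s]\le2e^{-2s^2/L}.$$
If $D_L\le C$, then $\tau\le L$ implies a hit. If $D_L\ge C$, then a hit implies $\tau\le L$.

Suppose that $L_\pm=\Theta(C)$ satisfy $A(L_-)\le(1-\delta)C$ and $A(L_+)\ge(1+\delta)C$ for a fixed $\delta>0$. Then, outside an event of probability exponentially small in $C$,
$$\{\tau\le L_-\}\subseteq\{d\le C\}\subseteq\{\tau\le L_+\}. \tag{19}$$
When $C$ grows as a power of $N$, this event is negligible for $H(C)$. It is also negligible for $P(C)$, by the Cauchy–Schwarz inequality and $E[\tau^2]\le\sum_i2/p_i$.

### 6.1 Zipf with α = 1

Here $\Omega\sim\ln N$. Let $\gamma$ be Euler's constant, and put $y=L/\Omega$. For $y\to\infty$ with $y=o(N)$,
$$G(L)=\frac{\ln y+2\gamma+o(1)}{\Omega},\qquad A(L)\sim y\ln\frac Ny,\qquad A_2\sim(2\ln2)\,y,$$
and
$$E[\tau;\tau\le L]=\sum_i\big(1-(1+Lp_i)(1-p_i)^L\big)\sim y\int_0^\infty\frac{1-(1+s)e^{-s}}{s^2}\,ds=y.$$

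**Cache on 1st request:** Fix $u\in(0,1)$ and let $L=Q(u)$. Then $C_{\rm RCW}\sim(1-u)L$ and $m(u)\sim L/(u\ln N)$. By Theorem 1, the capacity that LRU needs on workloads with this RCW curve ranges asymptotically from
$$\frac{C_{\rm RCW}}{u(1-u)\ln N}\qquad\text{to}\qquad\frac{C_{\rm RCW}}{1-u}.$$

**Cache on 2nd request:** By (9),
$$G_2=2G(L)-G(2L)=\frac{\ln y+2\gamma-\ln2+o(1)}{\Omega}.$$
An RCW cache with $W=L$ therefore reaches hit rate $u$ with mean occupancy $(4\ln2+o(1))e^{u\Omega-2\gamma}$. By (10), the same is true on $U(p)$.

On the other hand, splitting (11) at $i=C/\Omega$ gives $\Psi(C)=(\ln(C/\Omega)+\gamma+1+o(1))/\Omega$ when $C=N^{u+o(1)}$. Every online fixed-capacity policy on $U(p)$ thus needs $C\ge(1-o(1))\,\Omega\,e^{u\Omega-\gamma-1}$. This exceeds the RCW estimate by the factor
$$\Big(\frac{e^{\gamma-1}}{4\ln2}-o(1)\Big)\ln N\approx0.236\ln N.$$
So (7) has no constant-factor analogue for $k=2$, and the order of (12) is attained.

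**Cold start:** Let $C=\lfloor N^\beta\rfloor$ with $0<\beta<1$. Apply (19) with $L_\pm\sim(1\pm\varepsilon)C/(1-\beta)$ and let $\varepsilon\to0$. Under the IRM, this gives
$$H(C)\to\beta,\qquad P(C)\sim\frac{C}{(1-\beta)\ln N}.$$
The flip workload with the same curve $H$ has $P(C)\sim\beta C$. The IRM thus understates the worst-case loss by a factor asymptotic to $\beta(1-\beta)\ln N$.

The absolute effect can still be modest. For $N=100{,}000$ and $L=1{,}000$, the approximations in [1] give $C\approx622$, a hit rate of about 0.46 and a loss of about 83 hits. The bound (16) is then about 287 hits. The difference is 1.4% of the default daily volume in [1].

### 6.2 Zipf with α = 0.5

Here $\Omega\sim2\sqrt N$. For $L=\Theta(N^\beta)$ with $\frac12<\beta<1$,
$$G(L)\sim\frac{L}{2N}\ln\frac NL,\qquad A(L)\sim L,\qquad E[\tau;\tau\le L]\sim\frac{L\,G(L)}2.$$

**Cache on 1st request:** For $C$ in this range, $G^*(C)\sim G(2C)\sim2G(C)$. The IRM lies at the lower end of (4), since (19) gives $H(C)\sim G(C)$. Another workload with the same RCW curve asymptotically doubles the LRU hit rate.

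**Cache on 2nd request:** Put $y=(L/\Omega)^2$. Then $q(p_i)^2=\Theta(\min(1,y/i))$. For $y\to\infty$ with $y=o(N)$, this gives $A_2=\Theta(y\ln(N/y))$ and $G_2=\Theta(\sqrt{y/N})$.

At mean occupancy $C=\Theta(N^\beta)$, the RCW hit rate on $U(p)$ is therefore $\Theta(\sqrt{C/(N\ln N)})$. Every online cache of fixed capacity $C$ has the polynomially smaller hit rate bound $\Psi(C)\le C\sum_ip_i^2=O(C\ln N/N)$.

**Cold start:** Let $C=R=\lfloor N^\beta\rfloor$. Under the IRM,
$$B(R,R)=\sum_{j<R}G(j)\sim\tfrac12R\,G(R).$$
By (19) and monotonicity, $H(\lfloor sR\rfloor)/G(R)\to s$ uniformly for $s\in[0,1]$. Hence
$$\max_c\,(R-c)H(c)\sim\tfrac14R\,G(R).$$
The factor of two in Theorem 4 is therefore sharp. In this regime the IRM is asymptotically the most favorable workload with its LRU curve.

## 7 Related Work

With *Cache on 1st request*, an RCW cache is the working-set policy analyzed by Denning and Schwartz [3]. Fagin [7] proved that it approximates LRU asymptotically under the IRM. The related approximation by time windows [8], [9] has been justified for independent stationary request processes [10]. Conversions from reuse times to LRU miss rates are also widely applied to real traces [11], [12], and recent work still adopts such a conversion as an explicit assumption [13]. Theorems 1 and 2 give its worst-case limits without any independence assumption.

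The closest distribution-free bounds that we know of are one-sided. Albers, Favrholdt and Giel [14] give a tight upper bound on the LRU fault rate, given an upper bound on the average working-set size. The VMIN policy [15] and the PFOO-L bound [16] rest on the space–time inequality $E[\tau;\text{hit}]\le C$, which also underlies (12). For LRU, inequality (3) is stronger by the factor $H(C)$, and Theorem 1 shows that the resulting bound cannot be improved.

Inequality (3) is itself a short application of Little's law, and the lower end of (4) is folklore. Yuan et al. [17] showed that a trace that begins and ends with a permutation of its $c$ objects has mean reuse time $c$. This is the identity in (15). Our main contribution is the construction of extremal workloads for prescribed curves. The constructions borrow from juggling sequences [4], the standard decomposition of a distribution into two-point distributions with a common mean, the familiar cyclic and sawtooth traces, and doubling hierarchies such as Young's [18].

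Easton and Fagin [19] gave an approximate conversion between warm-start and cold-start miss rates. It is also folklore that a cold start costs LRU at most $C$ extra misses. Theorem 4 replaces these with an exact range for concave curves. Carlsson and Eager [1] introduced the optimization problem considered here, together with the selective RCW analysis and a cost lower bound under the IRM. We are not aware of earlier counterparts of Theorem 3 or of the exact guarantees (17) and (18).

## 8 Conclusions

We have determined how far RCW-based planning carries over from the IRM to arbitrary stationary workloads. With *Cache on 1st request*, the needed capacity is at most $1/(1-u)$ times the RCW estimate. With selective insertion, the estimate can fall short by an unbounded factor for every online policy.

For dynamic instantiation, the IRM is not a worst case among workloads with the same always-on LRU curve. The constraint $(R-C)H(C)\ge H_{\min}\Lambda$ is always safe, and for concave $H$ it gives the exact cost of a guarantee with LRU. We leave open the exact worst case for non-concave curves, and the case in which object popularities are prescribed as well.
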